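# Trading similarity values for cases in the learning of pattern languages

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jantke and Lange showed that the infinite nonerasing pattern languages can be learnt from positive data by collecting cases under a fixed similarity measure. Their learner for the competing semantics uses infinitely many similarity values. We ask what these values are worth. Fix a finite alphabet with at least two letters, and consider computable learners that work under this semantics and never delete a case. We count the cases stored, in the worst case, on texts whose first word has length at most $n$.

With infinitely many values, $O(n\log n)$ cases suffice. With a fixed number $K$ of positive values, $n^{(1-o(1))n/(2K-1)}$ cases are necessary. This bound is attained up to a factor $1+\varepsilon_K$ in the exponent, where $\varepsilon_K\le 1$ and $\varepsilon_K\to0$ as $K\to\infty$. For patterns with at most $k$ variables, $k$ fixed and sufficiently large, the optimum is $(\Theta(k))^{n/(2K-1)}$, with constants depending on $K$ and the alphabet. The cost comes from computability: a learner with an oracle for the halting problem needs only one positive value and $O(n\log n)$ cases.

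## 1. Motivation

Under the competing semantics of Jantke and Lange [8], a word is accepted when one stored positive case is more similar to it than all other cases. A learner can therefore withdraw a word without deleting anything: it stores a case that produces a tie. The learner for pattern languages in [8, Theorem 10] does this repeatedly. As its authors observe, their measure takes infinitely many values, whereas two values were enough under their standard semantics.

This suggests a quantitative question. *How does the size of the case base depend on the number of available degrees of similarity?*

We show that the dependence is very strong. Let $n$ bound the length of the first example. With infinitely many degrees, a nearly linear number of cases suffices. With any fixed finite number, every computable learner needs $n^{\Omega(n)}$ cases in the worst case, however the measure is designed. Going from one positive value to $K$ positive values essentially replaces the number of cases by its $(2K-1)$th root. We prove that this exponent is exact for patterns with a large fixed number of variables, and asymptotically exact in $K$ for unrestricted patterns.

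The number $2K-1$ has a simple origin. With $K$ positive values, a word can enter the hypothesis $K$ times and leave it $K-1$ times. For $K=1$ this is monotonic learning. Our subject is what happens beyond that case. The upper bound shows that each of the $2K-1$ changes can be put to use. The lower bound constructs chains of $2K$ short patterns which appear to be ordered by inclusion until a very long word turns out to alternate along the chain.

## 2. Introduction

### 2.1. Text patterns

Fix a finite alphabet $A$ containing two distinct letters $a,b$. A *pattern* $p$ is a nonempty word over $A$ and a set of variables [1]. An *instance* of $p$ results from substituting nonempty words over $A$ for its variables. The set $L(p)$ of instances is decidable uniformly in $p$. We write $v(p)$ for the number of distinct variables and $\mathrm{Min}(p)=L(p)\cap A^{|p|}$ for the set of shortest instances. Patterns that differ by a renaming of variables are identified.

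A pattern is *proper* if $v(p)\ge1$. Let $\mathcal{PP}$ be the class of proper patterns, and $\mathcal{PP}_k$ the class of those with at most $k$ variables. Both contain a pattern for $A^+$.

Words are ordered by length and then lexicographically. A word *contains* another if it has it as a factor. Logarithms are binary, and $(\varphi_e)$ is an acceptable numbering of the partial computable functions.

### 2.2. Case-based learning

A *similarity measure* is a computable function $\sigma:A^+\times A^+\to\mathbb Q\cap[0,1]$. It is *$K$-graded* if it takes at most $K$ positive values. All our cases are positive, so a case base $CB$ is a finite set of words. The standard and competing semantics of [8] then read

$$L_{st}(CB,\sigma)=\{w\mid \exists u\in CB:\ \sigma(u,w)>0\},$$

$$L_c(CB,\sigma)=\{w\mid \exists u\in CB:\ \sigma(u,w)>0\ \wedge\ \forall u'\in CB\setminus\{u\}:\ \sigma(u,w)>\sigma(u',w)\}.$$

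We use the competing semantics unless stated otherwise.

A *text* for $L$ is an infinite sequence of words with range $L$. A *case-based learner* $S$ consists of a fixed measure $\sigma$ and an algorithm that reads a text. It starts with an empty case base. After each word it decides whether to store that word, and it may use everything read so far for this decision. Nothing is deleted. It *learns* a class if, on every text for a language of the class, the case base stabilizes and represents that language. We call $S$ $K$-graded if its measure is.

**Definition 1.** For a learner $S$ of a class, $c_S(n)$ is the supremum of the final size of the case base over all texts, for languages of the class, whose first word has length at most $n$.

The size cannot be bounded in terms of the target alone. A text for $A^+$ can imitate texts for $L(x_1\cdots x_n)$, $L(x_1\cdots x_{n-1})$, and so on, forcing a new case each time.

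### 2.3. Earlier work

Our starting point is Theorems 9 and 10 of [8].

**Theorem 1** (Jantke and Lange). *$\mathcal{PP}$ is case-based learnable from text under the standard semantics with a $\{0,1\}$-valued measure, and under the competing semantics with a measure taking infinitely many values.*

Later work [6, 7] treats indexed families, strategies for selecting cases, and some bounds on the size of case bases. Trade-offs between monotonicity requirements and mind changes are studied in [10, 11, 14]. Mind changes for patterns are related to inclusion chains in [15, 16]. We know of no earlier result relating the number of similarity values to the number of cases collected in learning.

Several of our tools are borrowed. Naming hypotheses by words and cancelling cases by ties come from [8]. Reliance on shortest instances follows [1, 13], and the adversary uses locking sequences [3]. Expressing a disjunction of error conditions by one pattern is the method behind the undecidability of pattern inclusion [4, 5, 9]. Kucherov and Rusinowitch [12] described computations by forbidden patterns. The schedule in Theorem 5 resembles the rebuilding method of Bentley and Saxe [2]. We prove the versions we need.

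## 3. Similarity values and pattern inclusion

### 3.1. Retractions

In a sequence of languages starting with $\emptyset$, a word *enters* when it passes from outside to inside. It is *retracted* when it passes from inside to outside.

**Lemma 1.** *If a $K$-graded learner learns $A^+$, then on no finite input sequence does it retract a word $K$ times.*

**Proof.** Otherwise extend the sequence to a text for $A^+$. The word $w$ in question then enters at least $K+1$ times. Each entry strictly increases $\max_{u\in CB}\sigma(u,w)$, taken as $0$ for the empty case base. Indeed, if a new case does not increase the maximum, then a zero maximum stays zero and a tied maximum stays tied. So $\sigma$ takes $K+1$ positive values, a contradiction. □

For the converse, consider an *inference machine*. It reads a text and from time to time emits an index in a uniformly decidable family of languages. It learns a class if, on each text for a language of the class, it emits finitely many indices and the last one is correct.

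**Lemma 2.** *Let an inference machine learn a class of proper patterns. Then some case-based learner learns the class and, on each text, stores at most as many cases as the machine emits indices. If the machine retracts each word at most $K-1$ times, the learner can be made $K$-graded.*

**Proof.** A *name* is a nonempty finite sequence of indices. Enumerate the pairs (proper pattern, name), each infinitely often. For each pair in turn, give the name to the least instance of the pattern that is longer than all words chosen before. Words never chosen get a default name. The name of a word is computable, and every proper pattern language contains infinitely many words of each name.

Suppose the name of $u$ denotes the languages $G_1,\dots,G_t$, and put $G_0=\emptyset$. Set $\sigma(u,w)=0$ if $G_{t-1}$ and $G_t$ agree on $w$. Otherwise set $\sigma(u,w)=j/(j+1)$, where $j$ is the number of entries of $w$ in $G_0,\dots,G_t$. For a $K$-graded measure, replace $j$ by $\min(j,K)$.

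The learner runs the machine and keeps a sequence $\eta$ of indices, initially empty. Suppose the machine's latest index $i$ is not the last member of $\eta$, and the current word has the name $\eta i$. Then the learner stores this word and appends $i$ to $\eta$. Thus $\eta$ is a subsequence of the emitted indices, and it eventually ends with the last of them.

Passing to a subsequence does not increase the number of retractions. So the truncation at $K$ has no effect on stored cases. The positive similarities of the stored cases to $w$ form an initial segment of $\frac12,\frac12,\frac23,\frac23,\dots$, with one term for each change in the status of $w$. There is a unique positive maximum exactly when the number of changes is odd. Hence the case base represents the last language of $\eta$. □

### 3.2. Shortest instances

Let $v=v(q)$. An instance of $q$ of length $|q|+\delta$ is determined by $v$ nonempty words of total length at most $v+\delta$. Hence

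$$|L(q)\cap A^{|q|+\delta}|\le\binom{v+\delta}{\delta}|A|^{v+\delta}.\tag{1}$$

For patterns of length at most $n$, put $\Phi(p)=(\lceil\log n\rceil+2)|p|-v(p)$. This is an integer between $1$ and $D(n)=n(\lceil\log n\rceil+2)$.

**Lemma 3.** *If $|p|\le n$, $\mathrm{Min}(p)\subseteq L(q)$ and $p\ne q$, then $|q|\le|p|$ and $\Phi(q)<\Phi(p)$.*

**Proof.** Clearly $\delta=|p|-|q|\ge0$ and $|\mathrm{Min}(p)|=|A|^{v(p)}$. The set $\mathrm{Min}(p)$ determines $p$, since it shows which positions are constant and which always agree. So if $\delta=0$, then $\mathrm{Min}(p)\subsetneq\mathrm{Min}(q)$ and $v(p)<v(q)$. If $\delta>0$, the binomial coefficient in (1) is at most $n^\delta$. This gives $v(p)-v(q)\le\delta(1+\log n)$, and again $\Phi(q)<\Phi(p)$. □

Fix the class $\mathcal{PP}$ or $\mathcal{PP}_k$. At a given moment of a text, call a pattern $p$ of the class *confirmed* if all words of $\mathrm{Min}(p)$ have appeared and all words that have appeared lie in $L(p)$. If the first word has length $n$, confirmed patterns have length at most $n$ and can be found effectively.

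If $p$ is confirmed now and $q$ is confirmed now or later, then $\mathrm{Min}(p)\subseteq L(q)$. By Lemma 3, at most one pattern is confirmed at a time, a replaced pattern never returns, and at most $D(n)$ patterns are ever confirmed. The target is confirmed from some moment on.

For an integer $s\ge1$, let $\mathcal E(n,s)$ be the set of pairs $(p,q)$ of patterns of the class with

$$|p|\le n,\qquad \mathrm{Min}(p)\subseteq L(q),\qquad |p|-|q|\le n/s.$$

When there are few variables, or when $s$ is large, such pairs are not much more numerous than single patterns. Let $H$ denote binary entropy.

**Lemma 4.** *Let $k$ and $s$ be fixed.*

1. *For $\mathcal{PP}_k$, we have $|\mathcal E(n,1)|\le n^{O(1)}\,(2|A|(k+|A|))^n$.*
2. *For $\mathcal{PP}$, we have $|\mathcal E(n,1)|\le n^{(2+o(1))n}$, and $|\mathcal E(n,s)|\le n^{(1+H(1/s)+o(1))n}$ if $s\ge2$.*

**Proof.** In the case of $\mathcal{PP}$, put $k=n$. Let $\alpha=|A|$ and $t=\lceil\log_\alpha(k+\alpha)\rceil$. Number the variables of a pattern by first occurrence, and assign distinct nonconstant vectors in $A^t$ to the numbers $1,\dots,k$. The $t$ coordinates define $t$ words of $\mathrm{Min}(p)$, and these words determine $p$.

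Fix $|p|$, $\delta=|p|-|q|$ and $v=v(q)$, for which there are at most $n^3$ choices. Choosing first the positions of first occurrences, we get at most $2^n(k+\alpha)^{|p|-\delta-v}$ possibilities for $q$. Given $q$, inequality (1) bounds the possibilities for each of the $t$ words. Since $\alpha^t\le\alpha(k+\alpha)$ and $v+\delta\le n$,

$$|\mathcal E(n,s)|\le n^3\,(2\alpha(k+\alpha))^n\,B^t,$$

where $B$ is the largest admissible value of $\binom{v+\delta}{\delta}$.

For fixed $k$, the number $t$ is constant and $B\le n^k$. For $k=n$, we have $t\le\log n+O(1)$ and $B\le2^n$. If moreover $s\ge2$, then $B\le2^{H(1/s)n}$. □

### 3.3. Alternating chains

Fix $K$ and put $m=2K-1$. For integers $\kappa,\ell\ge1$, put $M=\kappa^\ell$. Below, $d$ ranges over $\{0,\dots,M-1\}^m$.

*There is a large tree of short patterns in which a program decides when inclusion along a branch fails. When the program halts on a branch, one word alternates along that entire branch.*

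**Theorem 2.** *There is a constant $c$, depending only on $K$ and $A$, such that from $e,\kappa,\ell,d$ one can compute proper patterns $R_1(d),\dots,R_{m+1}(d)$ with the following properties. Write $\psi(d)=\varphi_e(\kappa,\ell,d)$.*

1. *The pattern $R_i(d)$ depends on $d$ only through $d_1,\dots,d_{i-1}$ and has at most $m\kappa+c$ variables. Moreover, $|R_1|\le m\ell+c(\kappa+\log(e+\ell))$.*
2. *If $w\in L(R_i(d))\setminus L(R_{i+1}(d))$, then $\psi(d')$ is defined and less than $|w|$ for some $d'$ agreeing with $d$ in the first $i$ places.*
3. *If $\psi(d)$ is defined, then some word $w_d$ lies in $L(R_i(d))$ exactly for the odd $i$.*

**Proof.** We build three components. *Lists* detect a difference in one digit. *Tests* detect a faulty computation. *Gates* require that a difference or a fault be present. Each digit is written only once in each pattern, although all gates can use it. This keeps the leading term of the length at $m\ell$.

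**Coding.** We use an auxiliary alphabet $\Gamma=\{\gamma_1,\dots,\gamma_g\}$ of *symbols*, comprising all symbols named below. We identify $\gamma_i$ with the word $ab^ia$. A word in $(\Gamma\cup\{a\})^*$ factorizes uniquely, and every occurrence of a symbol in it is one of the factors.

Call a pattern made of symbols and variables *framed* if it begins and ends with a symbol and each variable occurs somewhere directly between two symbols. Suppose an instance of a framed pattern occurs in a word of $(\Gamma\cup\{a\})^*$. Then the occurrence and the image of each variable consist of whole factors. We may therefore treat such occurrences factor by factor.

**Lists.** Let $\Delta\subseteq\Gamma$ consist of $0$, $1$, $*$, the semicolon, and four *delimiters*: left bracket, slash, colon and right bracket. Identify the digits $0,\dots,M-1$ with the sequences $r\in\{1,\dots,\kappa\}^\ell$. Put

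$$Z=z_1*z_2*\cdots*z_\kappa,\qquad \pi_r=[\,Z\,/\,Z:z_{r_1}\cdots z_{r_\ell}\,].$$

The *block* $B_r$ is the instance of $\pi_r$ under $z_j\mapsto10^j$. The block $B_\circ$ is its instance under $z_j\mapsto a$. It is independent of $r$ and has length $\ell+O(\kappa)$. Put

$$\Lambda'_r=1\Big(\prod_{r'\ne r}B_{r'}\Big)0,\qquad \Lambda_r=0\,\Lambda'_r.$$

**Claim 1.** *The only occurrence of an instance of $\pi_r$ in $aB_\circ\Lambda'_ra$ is the displayed $B_\circ$.*

The pattern $\pi_r$ is framed, and the delimiters of the word occur in cyclic order. Suppose the image of $Z$ contained a delimiter. The first such delimiter would be a slash by the first copy of $Z$, and a colon by the second. So no variable has a delimiter in its image, and the occurrence is a whole block. If that block is $B_{r'}$, counting the symbols $*$ gives $z_j\mapsto10^j$, and then $r'=r$. But $B_r$ is absent. This proves the claim.

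**Tests.** Take a deterministic one-tape Turing machine $T$ with input alphabet $\Delta$ that halts exactly on the inputs

$$e;\kappa;\ell;\Lambda_{d_1};\cdots;\Lambda_{d_m};$$

for which $\varphi_e(\kappa,\ell,d)$ is defined. The three numbers are written in binary. On such an input, $T$ is to make more than $\varphi_e(\kappa,\ell,d)$ steps.

Write configurations as words over $\Gamma\setminus\{\#,\%,\dashv\}$. The initial configuration is the input enclosed in $\triangleright$ and $\triangleleft$, where $\triangleright$ also carries the start state. The moves are given by finitely many rules $\mu\to\mu'$ with nonempty sides. A configuration $\xi\mu\eta$ has the successor $\xi\mu'\eta$, and a configuration containing no left side is halting.

With variables $X_1,\dots,X_m,y$, form the framed patterns

$$I=e;\kappa;\ell;X_1;\cdots;X_m;\qquad\text{and}\qquad J=\#\triangleright I\triangleleft\%\triangleright I\triangleleft\#\,y\dashv.$$

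A *test* is a pair $(Y,f)$ with $Y\in\{I,J\}$ and $f$ a pattern. It *fires* under a substitution $h$ if $h(Y)$ contains an instance of $f$. We use the following tests:

- $(J,f)$, where $f$ is $bab$, $baaa$, $b^{g+1}$, or a letter outside $\{a,b\}$;
- $(I,\gamma)$ for $\gamma\in\Gamma\setminus\Delta$;
- $(J,f)$ for $f$ in the finite set $F$ defined next.

For each rule $\mu\to\mu'$, with variables $\xi,\eta$, consider two pairs $(P,Q)$ of a *premise* and a *continuation*:

$$(\#\xi\mu\eta\%\xi\mu\eta\#,\ \ \xi\mu'\eta\%),\qquad(\%\xi\mu\eta\#\xi\mu'\eta\%,\ \ \xi\mu'\eta\#).$$

Let $Q'\zeta$ be any prefix of $Q$, where $\zeta$ is a symbol or a variable.

- If $\zeta$ is a symbol, put $PQ'\gamma'$ into $F$ for every symbol $\gamma'\ne\zeta$.
- If $\zeta$ is a variable, take any symbols $\gamma\ne\gamma'$ and a new variable $\zeta'$. Replace $\zeta$ by $\zeta\gamma\zeta'$ in $PQ'$, append $\zeta\gamma'$, and put the result into $F$.

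Finally, close $F$ under deleting all occurrences of a variable. All members of $F$ are framed. A word in $\Gamma^+$ contains an instance of one of them exactly when some occurrence of a premise, with $\xi,\eta$ possibly empty, is followed by a word that disagrees with the corresponding continuation at some position. The patterns $f$ do not depend on $e,\kappa,\ell$.

**Claim 2.** *(a) If no test fires under $h$, then there is $d$ such that $h(X_t)=\Lambda_{d_t}$ for all $t$, and $\psi(d)$ is defined and less than $|h(y)|$.*

*(b) If $\psi(d)$ is defined, there is $h_d$ with $h_d(X_t)=\Lambda_{d_t}$ and $h_d(y)\in\Gamma^+$ such that, for every test $(Y,f)$ and every $j\ge0$, the word $a^jh_d(Y)$ contains no instance of $f$.*

For (a), the first group of tests gives $h(J)\in\Gamma^+$, and the second then gives $h(I)\in\Delta^+$. Let $C_0,C_1,\dots$ be the run of $T$ on $h(I)$. Suppose $h(J)$ begins with

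$$\#C_0\%C_0\#\cdots C_i\%C_i\#,$$

as it does for $i=0$. If $C_i$ has a successor, the two continuations force the word to go on with $C_{i+1}\%C_{i+1}\#$. It cannot end prematurely, because its last symbol is $\dashv$. Since $h(J)$ is finite, $T$ halts, and $h(y)$ records every step. This proves (a).

For (b), let $h_d(y)$ be the product of the words $C_i\%C_i\#$ for $i\ge1$, up to the halting configuration. The first two groups of tests find nothing, with or without the prefix $a^j$.

The symbols $\#$ and $\%$ alternate in $h_d(J)$. In an occurrence of a premise, the image of $\xi$ directly follows both of them. Hence it contains neither, since the first one it contained would have to be both. Similarly the image of $\eta$, which directly precedes both, contains neither. So the premise covers two consecutive entries of the history, and the correct continuation follows. This proves the claim.

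**Gates.** From now on, replace $X_t$ by a product $u_tx_t$ of two variables. A *condition* consists of a body $U$, a pattern $f$ and a tail $V$. Each test $(Y,f)$ gives a condition with body $Ya$ and empty tail. For each $t\le m$ there is one more condition, *flag $t$*, with body $u_t$, pattern the symbol $1$, and tail $x_ta$. A condition *holds* under $h$ if $h(U)$ without its last letter contains an instance of $f$.

Number the conditions $(U_i,f_i,V_i)$, $1\le i\le N$. Write $f_i$ out over $A$, give it variables of its own, and replace each letter $\lambda\in A$ by a new variable $\beta_{i,\lambda}$. Call the result $\hat f_i$.

A *gate* is a list of patterns, called *zones*. Its plain and checking forms are as follows.

| Zones | Plain form | Checking form |
|---|---|---|
| one | $a^{N+1}$ | $y'y''$ |
| one for each $\lambda\in A$ | $a^N\lambda a^N$ | $y'\beta_{1,\lambda}\cdots\beta_{N,\lambda}y''$ |
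| one for each $i\le N$ | $a^{\lvert f_i\rvert+1}U_iV_i$ | $y'_i\hat f_iy''_iV_i$ |

All variables of the checking form other than the $x_t$ are private to it. In a third form, the *free* form, each zone is a single new variable.

**Claim 3.** *(a) If some condition holds under $h$, then $h$ extends to the private variables so that the plain and checking forms have the same value in every zone.*

*(b) Suppose $h'$ maps the checking form, zone by zone, to the value of the plain form under $h$, and $h'(x_t)=h(x_t)$ for all $t$. Then for some $i$, the word $a^{|f_i|+1}h(U_i)$ without its last letter contains an instance of $f_i$.*

The first row of the table matches exactly when $y'=a^{N+1-i}$ and $y''=a^i$ for some $1\le i\le N$. The second row then matches exactly when $\beta_{i,\lambda}=\lambda$ and $\beta_{j,\lambda}=a$ for all $\lambda$ and all $j\ne i$. In that case $\hat f_i$ acts as $f_i$, and cancelling the tail gives (b).

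For (a), select a condition $i$ that holds. Let $y_i'$ and $y_i''$ absorb what precedes and follows the instance of $f_i$ in the padded body. For $j\ne i$, map $y'_j$ and all variables of $\hat f_j$ to $a$, and map $y''_j$ to $h(U_j)$. This proves the claim.

**The chain.** The pattern $R_i(d)$ consists of $m$ *lookup zones* followed by the zones of $K$ gates. Consecutive zones are joined by $b^{g+1}$.

- Lookup zone $t$ is $o_t\,\pi_{d_t}\,x_t\,a$, with a new variable $o_t$ and its own copies of $z_1,\dots,z_\kappa$.
- Gate $j$ is plain if $i<2j$, checking if $i=2j$, and free if $i>2j$.
- Finally, each lookup zone $t\ge i$ is *closed*. This means that $a$ is substituted for $o_t$ and for its copies of the $z_j$, and that the symbol $0$ is substituted for $u_t$ throughout the pattern.

A closed zone is $aB_\circ x_ta$, which does not depend on $d_t$. The number of variables other than the $z_j$ is bounded. Each plain gate has length $O(|I|)$. Property 1 follows.

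**Property 2.** Let $w\in L(R_i(d))\setminus L(R_{i+1}(d))$. Define $R^+$ like $R_i(d)$, but without closing zone $i$. Then $w\in L(R^+)$.

*Case 1: $i$ is even.* Then $R_{i+1}(d)$ results from $R^+$ by making one gate free. So it generates $w$, and this case cannot occur.

*Case 2: $i$ is odd.* Then $R_{i+1}(d)$ results from $R^+$ by turning one plain gate into a checking gate. By Claim 3(a), no condition holds under any $h$ with $h(R^+)=w$. Fix such an $h$. Claim 2(a) gives $d'$ with $h(u_tx_t)=\Lambda_{d'_t}$ for all $t$ and $\psi(d')<|h(y)|\le|w|$.

Suppose $d'_t\ne d_t$ for some $t\le i$. Then $h(u_tx_t)=WB_{d_t}W'$, where $W$ begins with $01$ and $W'$ is nonempty. Since flag $t$ does not hold, $|h(u_t)|\le|W|$. Therefore $h(x_t)=W''B_{d_t}W'$ for some $W''$. Change $h$ by setting

$$u_t\mapsto WB_{d_t},\qquad x_t\mapsto W',\qquad o_t\mapsto h(o_t\pi_{d_t})W'',$$

and by mapping the copy of each $z_j$ in zone $t$ to $10^j$.

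The value of lookup zone $t$ is unchanged. Elsewhere in $R^+$, the variables $u_t,x_t$ occur only in the product $u_tx_t$, whose value is also unchanged. So the new substitution still yields $w$, but flag $t$ now holds. This contradiction shows that $d'$ and $d$ agree in the first $i$ places.

**Property 3.** Let $w_d$ be the instance of $R_1$ under $x_t\mapsto\Lambda'_{d_t}$ and $y\mapsto h_d(y)$. For odd $i$, the pattern $R_1$ results from $R_i(d)$ by a nonerasing substitution. Hence $w_d\in L(R_i(d))$.

Let $i$ be even, and suppose $h'(R_i(d))=w_d$. Every zone of $w_d$ begins and ends with $a$ and does not contain $b^{g+1}$. So the only occurrences of $b^{g+1}$ in $w_d$ are the joints. The pattern $R_i(d)$ has equally many joints, so $h'$ matches zone by zone.

The lookup zones now give $h'(x_t)=\Lambda'_{d_t}$ for all $t$. This is immediate for closed zones and follows from Claim 1 for the others. Thus Claim 3(b) applies to the checking gate. By Claim 2(b), the condition it supplies cannot come from a test. Nor can it be a flag, because a word $a^j0$ does not contain the symbol $1$. Hence $w_d\notin L(R_i(d))$. □

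## 4. The number of cases

### 4.1. Small case bases

*A nearly linear number of cases suffices if the learner has either infinitely many similarity values or access to the halting problem.*

**Theorem 3.** *There is a case-based learner $S$ for $\mathcal{PP}$ with $c_S(n)\le D(n)=O(n\log n)$. The same bound is achieved with a computable $1$-graded measure if the learning algorithm may use an oracle for the halting problem.*

**Proof.** For the first statement, emit each newly confirmed pattern and apply Lemma 2.

For the second, emit a confirmed pattern $p$, once, only when $L(p)\subseteq L(q)$ for every pattern $q$ that generates all words read so far. There are finitely many such $q$, and the oracle decides each inclusion. The target eventually qualifies, because each $q$ whose language does not include it is eventually refuted. The emitted languages increase, so no word is retracted. The measure of Lemma 2 depends only on the family of hypotheses and remains computable. □

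### 4.2. The lower bound

*No computable learner with finitely many similarity values can keep its case base small.*

**Theorem 4.** *Fix $K\ge1$.*

1. *Every $K$-graded learner $S$ for $\mathcal{PP}$ satisfies $c_S(n)\ge n^{(1-o(1))n/(2K-1)}$.*
2. *If $k$ is sufficiently large in terms of $K$ and $A$, every $K$-graded learner $S$ for $\mathcal{PP}_k$ satisfies, for all large $n$,*
$$c_S(n)\ge\Big(\frac{k}{4K-2}\Big)^{n/(2K-1)}.$$

**Proof.** We maintain $m=2K-1$ nested input sequences, one for each of the first $m$ patterns of a chain. Once an alternating word exists, the learner cannot have settled on all these patterns. So it can be made to store another case at some level. We count that case and restart the later levels.

Since $S$ learns $A^+$, it is defined on every finite sequence. Given $e,\kappa,\ell$, take the patterns of Theorem 2 and a word $w_0\in\mathrm{Min}(R_1)$. The following procedure maintains a tuple $d$ and finite sequences $\tau_1,\dots,\tau_m$, each a prefix of the next. Initially $d=(0,\dots,0)$ and every $\tau_i$ consists of $w_0$ alone. A round has three steps.

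- **(A1)** Assign to $d$ the length of the longest word in $\tau_m$.
- **(A2)** Search for some $i\le m$ and an extension $\tau$ of $\tau_i$ by words of $L(R_i(d))$ such that $S$ holds more cases after $\tau$ than after $\tau_i$.
- **(A3)** Set $\tau_i,\dots,\tau_m$ to $\tau$. Increase $d_i$ by one and set $d_{i+1},\dots,d_m$ to zero. Stop if $d_i=M$.

The tuple $d$ increases lexicographically, so each tuple is assigned at most one value. The assigned value is a partial computable function of $(e,\kappa,\ell,d)$. By the recursion theorem, fix $e$ such that this function equals $\varphi_e(\kappa,\ell,d)=\psi(d)$. From now on, assume that $\kappa$ is such that all $R_i(d)$ belong to the class learnt by $S$.

**Claim 1.** *At the start of each round, the words of $\tau_i$ lie in $L(R_j(d))$ for all $j$ with $i\le j\le m+1$.*

The rounds in which $(d_1,\dots,d_i)$ has a given value are consecutive, and $\tau_i$ is the same at the start of each of them. So whenever $d'$ agrees with the current $d$ in the first $i$ places and $\psi(d')$ is defined, $\psi(d')$ is at least the length of every word of $\tau_i$. By Property 2, the assertion for $j=i$ therefore implies the assertion for all $j\ge i$.

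Initially the assertion holds for $\tau_1$, and hence for its copies $\tau_2,\dots,\tau_m$. Suppose (A3) is executed with index $i$. The patterns $R_1(d),\dots,R_i(d)$ and the sequences $\tau_1,\dots,\tau_{i-1}$ do not change. The words of the new $\tau_i$ lie in $L(R_i(d))$, and the later sequences are copies of it. The claim follows by induction.

**Claim 2.** *The search in (A2) always succeeds.*

Suppose it fails. By Claim 1, each $\tau_i$ extends to a text for $L(R_i(d))$. On this text, $S$ stores nothing after $\tau_i$. So its hypothesis after $\tau_i$ is exactly $L(R_i(d))$. Furthermore, $\tau_m$ extends to a text for $L(R_{m+1}(d))$, on which $S$ eventually reaches that language.

Thus the hypotheses $L(R_1(d)),\dots,L(R_{2K}(d))$ occur in this order on one input sequence. Step (A1) has defined $\psi(d)$. By Property 3, the word $w_d$ is retracted $K$ times, contrary to Lemma 1. This proves the claim.

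The procedure therefore stops with some $d_i=M$. By induction on the rounds, $S$ holds at least $d_i$ cases after $\tau_i$. This sequence begins with $w_0$ and extends to a text for $A^+$. Consequently,

$$c_S(n)\ge\kappa^\ell\qquad\text{whenever}\qquad n\ge m\ell+c(\kappa+\log(e+\ell)).$$

For part 1, take $\kappa=\lceil n/\log n\rceil$. The largest admissible $\ell$ is $(1-o(1))n/m$.

For part 2, let $k>2(c+m)$ and take $\kappa=\lfloor(k-c)/m\rfloor$. Then all the patterns lie in $\mathcal{PP}_k$, we have $\kappa>k/(2m)$, and we can choose $\ell=n/m-O(\log n)$. □

The proof uses the measure only through Lemma 1. Under the standard semantics no word is ever retracted, so there the bounds for $K=1$ hold however many values the measure takes.

### 4.3. The upper bound

*The exponent $1/(2K-1)$ is attained for boundedly many variables, and it is attained asymptotically in $K$ for all proper patterns.*

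**Theorem 5.** *Fix $K\ge1$.*

1. *Some $K$-graded learner $S$ for $\mathcal{PP}$ satisfies $c_S(n)\le n^{(1+\varepsilon_K+o(1))n/(2K-1)}$. Here $\varepsilon_K\le1$, and $\varepsilon_K=O(\log K/\sqrt K)$ as $K\to\infty$.*
2. *For every fixed $k$, some $K$-graded learner $S$ for $\mathcal{PP}_k$ satisfies, for all large $n$,*
$$c_S(n)\le\big(3|A|(k+|A|)\big)^{n/(2K-1)}.$$

**Proof.** We construct an inference machine and apply Lemma 2. The machine keeps a clock that advances whenever it discovers a new failure of inclusion. Each guess is trusted only up to some clock value. A few guesses at a time are trusted beyond the present value, and the more such guesses there already are, the sooner a new one expires.

Fix $s$ with $1\le s\le K$, and in this proof put $m=2(K-s)+1$. On reading a first word of length $n$, the machine computes $\mathcal E=\mathcal E(n,s)$ and the least integer $M$ with $M^m>|\mathcal E|$.

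Call a word *critical* if it is the least element of $L(p)\setminus L(q)$ for some $(p,q)\in\mathcal E$. This property is decidable. The *epoch* $\mathrm{ep}(w)$ is the number of critical words that are at most $w$. It is computable, nondecreasing in $w$, and less than $M^m$.

After $t$ input words, the *clock* $\theta$ is the epoch of the $t$th word of $A^+$. The machine is *ready* if some pattern $p$ is confirmed and each of the first $\theta$ critical words that lies in $L(p)$ has appeared in the text.

The $i$th emission will have a pattern $p_i$, a clock value $\theta_i$ and a *limit* $\lambda_i>\theta_i$. It is *live* while the clock is below its limit. The machine makes its $i$th emission when it is ready, with confirmed pattern $p$, and

$$i=1\quad\text{or}\quad p\ne p_{i-1}\quad\text{or}\quad\theta\ge\lambda_{i-1}.$$

It then sets $p_i=p$ and $\theta_i=\theta$. The *level* $j_i$ is the minimum of $m-1$ and the number of earlier emissions now live. The limit $\lambda_i$ is the least multiple of $M^{m-1-j_i}$ greater than $\theta_i$. With $G_0=\emptyset$, the emitted language is

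$$G_i=\{w\in L(p_i)\mid\mathrm{ep}(w)<\lambda_i\}\ \cup\ \{w\in G_{i-1}\mid\mathrm{ep}(w)\ge\lambda_i\}.$$

It is decidable uniformly in the finite data $\mathcal E,p_1,\lambda_1,\dots,p_i,\lambda_i$, which serve as its index.

**Claim 1.** *There are at most $mMD(n)$ emissions.*

By Section 3.2, the emissions split into at most $D(n)$ runs with a constant pattern. Within a run, an emission is made only after its predecessors in the run have expired. So all live emissions counted during the run come from earlier runs. We show that a run contains at most $M$ emissions of each level $j$.

These emissions have distinct values of $\lfloor\theta_i/M^{m-1-j}\rfloor$. For $j=0$ this gives the bound, since the clock stays below $M^m$.

Let $j\ge1$. Let $\theta$ be the clock at the first emission of level $j$ in the run, and let $\theta^*$ be the least multiple of $M^{m-j}$ greater than $\theta$. Consider the earlier emissions live at that moment. The $r$th oldest of them had at least $r-1$ live predecessors when it was made. For $r\ge j$, its level is therefore at least $j-1$, and its limit is at most $\theta^*$.

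Once the clock reaches $\theta^*$, at most $j-1$ of these emissions remain live, so level $j$ does not occur again in the run. Hence all emissions of level $j$ in the run have clock values in $[\theta^*-M^{m-j},\theta^*)$. There are at most $M$ of them, which proves the claim.

**Claim 2.** *The last emission is correct.*

From some moment on, the target $p$ is confirmed, the clock equals the total number of critical words, and the machine is ready. So the last emission has pattern $p$ and a limit exceeding every epoch. Its language is $L(p)$.

**Claim 3.** *Every word $w$ is retracted at most $K-1$ times.*

Only emissions with $\lambda_i>\mathrm{ep}(w)$ can change the status of $w$. Call such an emission *early* if $\theta_i<\mathrm{ep}(w)$, and *late* otherwise.

An early emission has $\lambda_i>\theta_i+1$, so its level is less than $m-1$. When the last early emission was made, all other early emissions were live. Hence there are at most $m-1$ early emissions. Together with the first late emission, they change the status of $w$ at most $m$ times. Since $w$ starts outside, they cause at most $(m-1)/2=K-s$ retractions.

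The late emissions form a final segment of all emissions. Suppose $w$ is retracted between two late emissions $i$ and $i+1$. Then $w\in L(p_i)\setminus L(p_{i+1})$. If $(p_i,p_{i+1})\in\mathcal E$, the least word of this difference is among the first $\mathrm{ep}(w)\le\theta_i$ critical words. By readiness, it had appeared when emission $i$ was made. Then $p_{i+1}$ could not have been confirmed.

So $(p_i,p_{i+1})\notin\mathcal E$. Since $\mathrm{Min}(p_i)\subseteq L(p_{i+1})$, this means $|p_i|-|p_{i+1}|>n/s$. Pattern lengths are at most $n$ and never increase, so this happens at most $s-1$ times. The total is at most $(K-s)+(s-1)=K-1$, which proves the claim.

Lemma 2 now yields a $K$-graded learner. On a text whose first word has length $n$, it stores at most

$$mD(n)\big(|\mathcal E(n,s)|^{1/m}+1\big)$$

cases. For $s=1$, Lemma 4 gives part 2, and also part 1 with $\varepsilon_K=1$. For $K\ge2$ and $s=\lceil\sqrt K\rceil$, it gives the bound $n^{(\rho+o(1))n}$, where

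$$\rho=\frac{1+H(1/s)}{2(K-s)+1}=\frac{1+O(\log K/\sqrt K)}{2K-1}.$$

Taking the better of the two choices completes the proof. □

Comparing the second parts of Theorems 4 and 5 shows that each additional value counts.

**Corollary.** *For every $K\ge1$ and all sufficiently large $k$, there are a $(K+1)$-graded learner $S'$ for $\mathcal{PP}_k$ and a constant $C>1$ such that every $K$-graded learner $S$ for $\mathcal{PP}_k$ satisfies $c_S(n)\ge C^n c_{S'}(n)$ for all large $n$.*

## 5. Conclusions

Both semantics of [8] permit learning the proper pattern languages, and one positive similarity value is enough for either. They differ sharply in the number of cases required. Under the standard semantics, no choice of measure avoids $n^{(1-o(1))n}$ cases. Under the competing semantics, the exponent falls roughly as $1/(2K)$, and infinitely many values bring the number down to $O(n\log n)$.

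Some questions remain.

- For unrestricted patterns and a fixed $K\ge2$, our bounds differ by the factor $1+\varepsilon_K$ in the exponent. The gap comes from pairs in which the second pattern has many variables and is much shorter than the first. Can an adversary exploit such pairs?
- The lower bound needs a large number of variables. For which $k$ can $\mathcal{PP}_k$ be learnt with finitely many values and polynomially many cases?
- Our lower bounds hold for every measure with the given number of values. Our upper bounds, like the constructions in [8], encode hypotheses in words. Does a syntactically natural measure allow polynomially many cases?
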